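# ANECDOTES ARE UNIVERSAL FOR DELIBERATION WITH OVERLAPPING EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can agents with overlapping evidence do much better than showing each other their clues? We prove that they cannot, for any forecasting question, when the clues are independent and the overlap is random. Suppose some interactive protocol of $C$ bits, with arbitrary messages, comes within squared error $R$ of the omniscient forecast. Then an explicit protocol that only reveals individual clues, or *anecdotes*, has error $O(R)+\delta$. It reveals $(C/\delta)^{O(\log(C/\delta))}$ clues, however large the corpus is. If the outcome depends only on the contents of the corpus, the number is polynomial in $C$ for each fixed $\delta$. In the basic case, where two agents hold uniformly random sets, the error is at most $3R+\delta$, and the factor 3 is optimal. In the language of communication complexity, this is an average-case lifting theorem for the one-bit OR gadget, with unrestricted interaction.

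## 1 INTRODUCTION

Agents that deliberate can say almost anything. They can report beliefs, ask about subquestions, summarize what they have read, or exchange hashes and embeddings. The designer of a multi-agent system needs to know which of these freedoms matter.

Classical theory concentrates on beliefs. Bayesian agents who exchange posteriors agree after a conversation whose length does not depend on how much they know (Aumann, 1976; Aaronson, 2005). Under suitable conditions they agree on the *omniscient forecast*, the one based on all their evidence (Kong & Schoenebeck, 2022; Frongillo et al., 2023).

Anonymous (2026) showed that unknown overlap breaks this guarantee. In their model, belief exchange stalls at a positive error, while announcing clues one at a time eventually removes it. That result compares two protocols on a question whose evidence adds up. It leaves open whether a third protocol could succeed much faster, and what happens when clues interact.

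**Example 1.1.** Alice and Bob each hold a uniformly random subset of $n$ possible incident reports. Suppose the forecast depends on the number of distinct reports they hold. If their sets were disjoint, two counts would settle the question. With random overlap, the two counts explain only two thirds of the variance of that number.

Now suppose the forecast depends on a checklist of ten steps, in which the presence of one report determines which report to look for next. Ten anecdotes settle this question, although a thousand reports may be relevant.

We show that every question splits into these two kinds. One part is settled by a short checklist. No short conversation explains more than two thirds of what remains.

**Our results.** First, we prove a *universal floor* (Theorem 3.1). In the setting of the example, if no single clue is influential, then every short protocol leaves a third of the variance of the omniscient forecast, up to a small additive term.

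Second, we prove that *anecdotes are universal* (Theorem 3.7). The protocol that keeps requesting the most influential clue matches the error of every $C$-bit protocol, up to a constant factor and an additive $\delta$. This holds for any number of agents and any function of the pooled evidence. It follows that bounded deliberation can approach the omniscient forecast if and only if boundedly many anecdotes can (Corollary 3.8).

### 1.1 Related work

**Agreement and information aggregation.** Guarantees that agreement is accurate assume substitutes or weak learnability (Frongillo et al., 2023; Collina et al., 2025). Bedaywi et al. (2026) observe that these assumptions imply bounded communication complexity, and they design protocols from that weaker assumption. We determine which questions can be answered to any accuracy with bounded communication when the overlap is random. Chu & Shen (2026) measure what probability reports lose in experiments with language models.

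**Communication complexity.** For counting questions, the floor is closely related to the Gap-Hamming problem. There, linear lower bounds are known, which are quantitatively stronger than ours (Chakrabarti & Regev, 2012; Hadar et al., 2019; Girish et al., 2023; Sawettamalya & Yu, 2026). Sawettamalya (2026) bounds the information cost of a composed function by the total influence of the outer function. Such a bound cannot yield our theorem, since a counting question can have bounded total influence and be far from every shallow decision tree.

The randomized lifting theorems of Göös et al. (2020) and Chattopadhyay et al. (2021) turn protocols into decision trees. They use gadgets that grow with $n$ and hide each bit from both players. Our gadget has one bit per player and does not hide its output: whoever holds a clue knows that it is in the pool. For this gadget, Knop et al. (2021) treat exact deterministic computation. We know of no earlier simulation for average-case error.

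**Borrowed techniques.** Lemma 3.5 adapts the hybrid argument of O'Donnell et al. (2005). Lemma 3.3 is the entropy argument of Impagliazzo et al. (2014). Lemma 3.4 uses the fact that biases multiply on a rectangle, as in Girish et al. (2021). Hypercontractivity limits agreement on a random location, as in Bogdanov & Mossel (2011). Lemma B.1 is the disjointness argument of Bar-Yossef et al. (2004). The selection rule and its potential function come from Jones (2016) and Blanc et al. (2020). The new ingredient is the comparison of two copies of a conversation in Proposition 3.2.

## 2 OVERLAPPING CLUES MODEL AND DELIBERATION

**Definition 2.1 (Regular model).** There are $N\ge2$ agents and $n$ sources. Source $j$ has a *clue* $s_j$ in a finite set $\Sigma$ and a set of *holders* $O_j\subseteq[N]$. These $2n$ variables are independent, and their laws may depend on $j$. Agent $i$ sees the pairs $(j,s_j)$ with $i\in O_j$. Agents 1 and 2 are Alice and Bob.

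The model is *$\alpha$-regular* if, for every $j$:

- each value of $s_j$ has probability at least $\alpha$;
- $O_j$ equals each of $\emptyset,\{1\},\{2\},\{1,2\}$ with probability at least $\alpha$.

**Definition 2.2 (Question).** The *pooled evidence* $u$ has $u_j=s_j$ if $O_j\ne\emptyset$ and $u_j=\bot$ otherwise. A *question* is any function $f:(\Sigma\cup\{\bot\})^n\to[0,1]$, and $f(u)$ is the omniscient forecast.

One should read $f(u)$ as $\Pr[\theta=1\mid u]$ for an outcome $\theta$. The symbol $\bot$ may itself be informative, as when a source had nothing to report. We call the question *clue-determined* if $\theta$ is independent of the holders given $(s_1,\dots,s_n)$.

**Definition 2.3 (Protocol and error).** In a *$C$-bit protocol* $\Pi$, the agents broadcast at most $C$ bits in total, in any number of rounds, using public and private coins. The transcript and the public coins determine the next speaker and the final forecast $\phi\in[0,1]$. The *error* is
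$$R(\Pi)=\mathbb E\big[(\phi-f(u))^2\big].$$

We also write $\Pi$ for the transcript. A forecast that uses an agent's private data is covered too, since she can announce it to precision $\delta$ with $O(\log(1/\delta))$ more bits.

**Definition 2.4 (Basic model).** In the *basic model*, $N=2$, $|\Sigma|=1$ and $\alpha=1/4$. Equivalently, Alice and Bob hold independent uniform $x,y\in\{0,1\}^n$, and $u=x\vee y$.

**Influence.** Let $f=\sum_{U\subseteq[n]}f_U$ be the orthogonal (Efron–Stein) decomposition of $f$ under the law of $u$. All unmarked norms are $L^2$ norms. Write
$$\mathrm{Inf}_j(f)=\sum_{U\ni j}\|f_U\|^2,\qquad \mathrm{Inf}(f)=\sum_j\mathrm{Inf}_j(f),\qquad T_\sigma f=\sum_U\sigma^{|U|}f_U .$$
Thus $\mathrm{Inf}_j(f)=\mathbb E\,\mathrm{Var}(f\mid u_{-j})$, and $T_\sigma$ averages $f$ after resampling each coordinate with probability $1-\sigma$.

**Remark 2.5 (Relation to the earlier model).** In Anonymous (2026), clues are independent given a binary state, and log-odds add. We allow arbitrary interactions among clues, but require the allocation to be independent across sources. Corollary 3.11 restores the hidden state.

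## 3 DELIBERATION PROTOCOLS, FLOORS AND ANECDOTES

We first limit what arbitrary protocols can do (Section 3.1). We then show that anecdotes reach this limit up to a constant factor (Section 3.2).

### 3.1 ARBITRARY PROTOCOLS

This subsection concerns the basic model. For $C\ge1$ and $0<\varepsilon\le1/2$, put
$$Q=(C/\varepsilon)^{K\log(1/\varepsilon)},$$
where $K$ is a sufficiently large absolute constant.

**Theorem 3.1 (Universal floor).** *For every question $f$ and every $C$-bit protocol $\Pi$,*
$$R(\Pi)\ \ge\ \tfrac13\mathrm{Var}(f)-\sqrt\varepsilon-\sqrt{\varepsilon\,\mathrm{Inf}(f)+Q\max_j\mathrm{Inf}_j(f)} .$$

The theorem follows from a statement that does not mention the question. Outside a small set of sources, slightly noisy pooled evidence explains at most two thirds of the variance of a protocol's output.

**Proposition 3.2 (Two thirds).** *Let $\phi$ be the output of a private-coin $C$-bit protocol, and let $G(u)=\mathbb E[\phi\mid u]$. There is a set $B\subseteq[n]$ with $|B|\le Q$ such that*
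$$\sum_{U\neq\emptyset,\ U\cap B=\emptyset}(1-\varepsilon)^{|U|}\|G_U\|^2\ \le\ \tfrac23\mathrm{Var}(\phi)+\varepsilon .$$

**Two copies.** To prove this, we let two teams run the same protocol on correlated inputs $\omega=(x,y)$ and $\omega'=(x',y')$, with independent coins. A *link* is a probability density $\kappa$ on $\{0,1\}^2\times\{0,1\}^2$, relative to the uniform law, whose two marginals are uniform. Under $\kappa^B$, the pairs $(\omega_j,\omega'_j)$ are independent across $j$. They have density $\kappa$ for $j\notin B$ and density 1 for $j\in B$.

On one source, let $P=(-1)^x+(-1)^y$ and $\xi=(-1)^{x+y}$. Define
$$\kappa_{\rm same}=1+\tfrac13(P+\xi)\otimes(P+\xi),\qquad \kappa_{\rm far}=1+\tfrac13P\otimes P+\tfrac23\,\xi\otimes\xi .$$
The function $P+\xi$ equals 3 when $u=0$ and $-1$ when $u=1$. So under $\kappa_{\rm same}$ the teams have the same pooled evidence, allocated independently. Under $\kappa_{\rm far}$, a source is redrawn with probability $1/3$, and otherwise its two bits are randomly permuted. Hence $\kappa_{\rm far}\ge1/3$, and its nontrivial eigenvalues are $2/3,2/3,0$. Finally,
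$$\kappa_{\rm same}-\kappa_{\rm far}=\xi\otimes\psi+\psi\otimes\xi,\qquad \psi=\tfrac13P-\tfrac16\xi,\qquad |\psi|\le1. \tag{1}$$

Each term of (1) contains a sign $\xi_j=\xi(\omega_j)$ or $\xi(\omega'_j)$. A team can learn about such a sign only if both of its members attend to source $j$. The next three lemmas make this precise.

**Smoothing and scores.** View a private-coin protocol as a complete binary tree of depth $C$, with a strategy specified at every node. It reaches node $\pi$ with probability $\ell_\pi(x)m_\pi(y)$. Here $\ell_\pi(x)$ is the probability that Alice's bits are consistent with $\pi$, and $m_\pi(y)$ is the same for Bob.

Fix $0<\eta<1/2$ and $L\ge2$. In the *smoothed* protocol, each player first privately flips each input bit with probability $\eta$. Each player also flips every bit she is about to send with probability $1/L$, and play continues from the bit actually sent. For a smoothed protocol, Alice's *score* is
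$$a_j(\pi,x)=\frac{\ell_\pi(x^{j\to0})-\ell_\pi(x^{j\to1})}{\ell_\pi(x^{j\to0})+\ell_\pi(x^{j\to1})}=\mathbb E\big[(-1)^{x_j}\mid \pi,x_{-j}\big].$$
Bob's score $b_j(\pi,y)$ is defined likewise. Put $M=C\ln L/\eta^2$.

**Lemma 3.3 (Few large scores).** *For all $\pi,x,y$, we have $\sum_ja_j(\pi,x)^2\le M$ and $\sum_jb_j(\pi,y)^2\le M$.*

Let $\bar a_j(\pi)=\mathbb E[a_j^2\mid\pi]$ and $\bar b_j(\pi)=\mathbb E[b_j^2\mid\pi]$. Let $H(\pi)$ be the set of $j$ for which $\bar a_j$ or $\bar b_j$ is at least $1/L$ at $\pi$ or at an ancestor of $\pi$. This set is empty at the root, grows along each path, and has size at most $2CML$.

**Lemma 3.4 (Other signs stay uniform).** *Fix $S\subseteq[n]$ and a node $\pi$ with parent $\pi^-$, and put $V=S\setminus H(\pi^-)$. Conditionally on reaching $\pi$, replacing $\xi_V$ by fresh uniform signs changes the law of $(\omega_{S^c},\xi_V)$ by at most $\sqrt{M/L}$ in total variation.*

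Write $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_{\ell^2}$ for the Hellinger distance. The last lemma says that one term of (1) matters only if one team attends to a source that the other has singled out.

**Lemma 3.5 (Transfer).** *Let $\kappa=\bar\kappa+\xi\otimes\varphi$, where $\kappa,\bar\kappa$ are links and $\|\varphi\|_\infty\le\min\bar\kappa$. For a smoothed $C$-bit protocol and any $B$, the laws of $(\Pi,\Pi')$ under $\kappa^B$ and $\bar\kappa^B$ satisfy*
$$\mathsf h^2\le 2(C+1)\,\mathbb E_{\bar\kappa^B}\!\!\sum_{j\in H(\Pi)\setminus B}\!\!\big(a_j(\Pi',x')^2+b_j(\Pi',y')^2\big)+2(C+1)^2\sqrt{M/L}.$$

The positivity condition forces small steps near $\kappa_{\rm same}$, which has zeros. We need $O(\log(1/\varepsilon))$ steps, each losing a polynomial factor. This is why $Q$ is quasi-polynomial.

### 3.2 THE ANECDOTE PROTOCOL

We now return to a general $\alpha$-regular model.

**Definition 3.6 (Anecdote protocol).** In an *anecdote protocol*, the values revealed so far determine a source $j$. A holder shows $s_j$, or everyone reports not holding it, so $u_j$ becomes public. The final forecast is the conditional mean of $f$ given the revealed values.

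The *influence rule* has parameters $(\sigma,\tau,d)$. After a history $t$, let $f_t$ be $f$ with the revealed values fixed. The rule requests a source that maximizes $\mathrm{Inf}_j(T_\sigma f_t)$. It stops when this maximum is at most $\tau$, or after $d$ requests.

The speaker does not choose the index, so she cannot hide a message in it. An anecdote protocol is simply a decision tree on $u$.

**Theorem 3.7 (Anecdotes are universal).** *For every $\alpha$ there is a constant $K_\alpha$ with the following property. Take any $\alpha$-regular model, any question $f$, any $C\ge1$ and any $0<\delta\le1/2$. Put $I=\min\{C,\,1+\mathrm{Inf}(f)\}$. The influence rule, with parameters depending only on $\alpha,C,I,\delta$, makes at most*
$$d\le(C/\delta)^{K_\alpha\log(I/\delta)}$$
*requests, and its error satisfies*
$$R_{\rm anec}\le\frac4\alpha\,R(\Pi)+\delta\qquad\text{for every $C$-bit protocol }\Pi .$$
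*In the basic model, $4/\alpha$ can be replaced by 3. For clue-determined questions, $I\le1+1/\alpha$, so the bound on $d$ is polynomial in $C$ for fixed $\alpha$ and $\delta$.*

**Corollary 3.8 (When short deliberation suffices).** *For any family of $\alpha$-regular models and questions with a fixed number of agents, the following are equivalent.*

1. *For every $\delta>0$, protocols of uniformly bounded length achieve error at most $\delta$.*
2. *For every $\delta>0$, a uniformly bounded number of anecdotes achieves error at most $\delta$.*

Approximate agreement takes bounded communication. So in a regular model, any theorem of the form "agreement implies accuracy" with a rate independent of $n$ applies only to questions that a few clues nearly decide.

**Corollary 3.9 (Symmetric questions).** *Suppose the sources are identically distributed and $f$ is invariant under a transitive group of permutations of $[n]$. If $n\ge(C/\delta)^{K_\alpha\log(I/\delta)}$, then every $C$-bit protocol has error at least $\frac\alpha4(\mathrm{Var}(f)-\delta)$.*

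**Corollary 3.10 (Average-case lifting).** *Let $f$ be Boolean. Suppose a $C$-bit protocol computes $f(x\vee y)$ with error probability $\varepsilon$ on uniform inputs. Then a decision tree of depth $(C/\delta)^{O(\log(C/\delta))}$ computes $f$ with error probability at most $6\varepsilon+\delta$ under $\mathrm{Ber}(3/4)^n$.*

The last corollary covers the binary symmetric clues of Anonymous (2026) when each source is allocated independently.

**Corollary 3.11 (Hidden state).** *Suppose the model is $\alpha$-regular conditionally on a hidden state $\vartheta\in\{0,1\}$ that is independent of the holders. If some $C$-bit protocol has error $R$, then $2(C/\delta)^{K_\alpha\log(C/\delta)}$ anecdotes, followed by Alice's one-bit guess of $\vartheta$, give error $O_\alpha((R+\delta)^{\alpha^2})$.*

**Remark 3.12 (The factor 3 is optimal).** In the basic model, let $Z$ be the standardized value of $\sum_ju_j$, and let $f$ be $\frac12+\lambda Z$ clipped to $[0,1]$. Any fixed number of anecdotes leaves error $\mathrm{Var}(f)-o(1)$ as $n\to\infty$. On the other hand, $Z$ and the standardized value of $\sum_j(x_j+y_j)$ are asymptotically Gaussian with squared correlation $2/3$. For small $\lambda$, exchanging standardized counts to a large fixed precision therefore leaves a fraction of $\mathrm{Var}(f)$ arbitrarily close to $1/3$. No factor below 3 is possible, whatever bound $d(C,\delta)$ is allowed.

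**Remark 3.13 (Overlap is necessary).** If $O_j$ is uniform on $\emptyset,\{1\},\{2\}$, two bits compute the parity of the number of clues held. Fewer than $n$ anecdotes leave error at least $2/9$.

## 4 CONCLUSION

Under random overlap, a short conversation can approach the omniscient forecast only if a short adaptive list of clues can. Other messages can lower the error by a constant factor, and can shorten the conversation at most quasi-polynomially.

Two limitations remain. We do not prove a polynomial bound on $d$ for all questions. Our proof also needs the allocation to be independent across sources, with each source held by nobody with probability at least $\alpha$. It therefore does not cover allocations of fixed size, or those in which every clue has a holder.

## A PROOFS AND DETAILS IN SECTION 3.1

We use the following standard facts.

- **Hellinger distance.** $\mathsf h$ is a metric, and $\mathsf h^2$ is jointly convex and contracts under data processing. We have $\mathrm{TV}\le\mathsf h$, $\mathsf h^2\le2\,\mathrm{TV}$ and $\mathsf h^2\le\mathrm{KL}$. For every event $E$, $p(E)\le2q(E)+2\mathsf h^2(p,q)$.
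- **Tensorization.** If $0\preceq A_j\preceq A'_j$ are operators, then $\bigotimes_jA_j\preceq\bigotimes_jA'_j$.
- **Hypercontractivity** (O'Donnell, 2014, Chapters 9–10; Wolff, 2007). Let $g$ take values in $[0,1]$. On the uniform Boolean cube, $\langle g,T_\rho g\rangle\le(\mathbb Eg)^{2/(1+\rho)}$. On a product of finite spaces whose atoms have mass at least $\mu$, for each $0\le r<1$ there is $c=c(\mu,r)>0$ with $\|T_rg\|^2\le(\mathbb Eg)^{1+c}$.

### A.1 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Fix the public coins, and take $B$ from Proposition 3.2. Let
$$\bar f=\sum_{U\cap B=\emptyset}(1-\varepsilon)^{|U|/2}f_U .$$
Then $\|f-\bar f\|^2\le\varepsilon\,\mathrm{Inf}(f)+Q\max_j\mathrm{Inf}_j(f)$. The variances of $\phi$ and $f$ are at most $1/4$. By Cauchy–Schwarz and the proposition,
$$\mathrm{Cov}(\phi,\bar f)\le\sqrt{\big(\tfrac23\mathrm{Var}\,\phi+\varepsilon\big)\mathrm{Var}f}\le\sqrt{\tfrac23\mathrm{Var}\,\phi\,\mathrm{Var}f}+\tfrac12\sqrt\varepsilon .$$
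Also $\mathrm{Cov}(\phi,f-\bar f)\le\frac12\|f-\bar f\|$. Substitute both bounds into
$$R(\Pi)\ge\mathrm{Var}\,\phi+\mathrm{Var}f-2\,\mathrm{Cov}(\phi,f),$$
and use $2\sqrt{\frac23\mathrm{Var}\,\phi\,\mathrm{Var}f}\le\mathrm{Var}\,\phi+\frac23\mathrm{Var}f$. □

*Proof of Proposition 3.2.* All implicit constants in this proof are absolute.

**Step 1: a path of links.** Define
$$\kappa(t,t')=\varepsilon+(1-\varepsilon)\big(\kappa_{\rm same}-t\,\xi\otimes\psi-t'\,\psi\otimes\xi\big).$$
By (1) and $\kappa_{\rm far}\ge1/3$, we have $\kappa(t,t)\ge(\varepsilon+t)/6$ for $t\in[0,1]$. Starting from $t=0$, repeatedly make the two moves
$$(t,t)\to(t^+,t)\to(t^+,t^+),\qquad t^+=\min\{1,\ t+(\varepsilon+t)/20\}.$$
This gives links $\kappa_0=\kappa(0,0),\kappa_1,\dots,\kappa_k=\kappa(1,1)$, with $k=O(\log(1/\varepsilon))$.

Each difference $\kappa_i-\kappa_{i+1}$ has the form $\xi\otimes\varphi$ or $\varphi\otimes\xi$. Its sup norm is at most $(\varepsilon+t)/20$, while $\kappa_{i+1}\ge(\frac16-\frac1{20})(\varepsilon+t)$. Hence
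$$\min\kappa_{i+1}\ \ge\ \|\kappa_i-\kappa_{i+1}\|_\infty+\varepsilon/15. \tag{2}$$

Let $\Gamma$ act on densities by flipping each of the four bits independently with probability $\eta$. It multiplies a character of degree $e$ by $(1-2\eta)^e$. So $\Gamma^{-1}$ preserves uniform marginals and the forms $\xi\otimes\varphi$ and $\varphi\otimes\xi$.

Take $\eta=c\,\varepsilon/k$ for a small constant $c$. Up to $k$ applications of $\Gamma^{-1}$ then change each $\kappa_i$, and each difference, by at most $\varepsilon/30$ in sup norm. We may also assume $\frac23(1-2\eta)^{-4k}\le0.81$. Put $\tilde\kappa_i=\Gamma^{-i}\kappa_i$. By (2), $\Gamma^{-1}\tilde\kappa_i$ and $\tilde\kappa_{i+1}$ are links. They satisfy the hypothesis of Lemma 3.5 in the roles of $\kappa$ and $\bar\kappa$, possibly with the teams exchanged.

**Step 2: a sequence of protocols.** Let $L=\lceil(C/\varepsilon)^{K_0\log(1/\varepsilon)}\rceil$, with $K_0$ a large constant. In particular $L\ge1/\eta$. Let $\Pi^0$ be the given protocol, padded to length $C_0=C+\lceil\log_2L\rceil$.

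Given $\Pi^i$ of length $C_i$, let $M_i$, $H^i$ and the scores be those of its smoothed version. The protocol $\Pi^{i+1}$ first runs that smoothed version, reaching a leaf $\pi$. Alice then announces a *pointer*. It equals $j$ with probability $a_j(\pi,x)^2/M_i$, for each $j$ in the union of the sets $H^i$ over all leaves. Otherwise it is empty. This is a valid distribution by Lemma 3.3. Bob announces a pointer in the same way. Unused codewords are read as empty.

The union has at most $2^{C_i}\cdot2C_iM_iL$ elements. Since $M_i\le C_iL^3$ and $L\le2^{C_i}$, a pointer takes $O(C_i)$ bits. Thus $C_k\le2^{O(k)}C_0$, and
$$W:=\max\{k,\ C_k+1,\ M_k\}\le(C\log L/\varepsilon)^{O(1)} .$$

We attach a list of sources $\mathcal L_i$ to each transcript of $\Pi^i$. The list $\mathcal L_0$ is empty. The list $\mathcal L_{i+1}$ consists of $\mathcal L_i(\pi)$, $H^i(\pi)$ and the two pointers. So $|\mathcal L_k|\le4W^3L$. Define
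$$B=\{j:\Pr[j\in\mathcal L_k]\ge L^{-38}\},$$
where the input is uniform. Then $|B|\le4W^3L^{39}$. None of the protocols or lists depends on $B$.

**Step 3: comparing consecutive levels.** At level $i$, both teams run $\Pi^i$ on inputs drawn from $\tilde\kappa_i^B$. Let $q_i$ be the probability that their lists share a source outside $B$. Let $D_i$ be the Hellinger distance between the laws of the following two pairs:

- the two transcripts at level $i$;
- the first $C_i$ bits of the two transcripts at level $i+1$.

Running the smoothed $\Pi^i$ under $(\Gamma^{-1}\tilde\kappa_i)^B$ reproduces level $i$, unless a transmitted bit is flipped. That has probability at most $2C_i/L$. Lemma 3.5 then changes the link to $\tilde\kappa_{i+1}$.

The expectation in that lemma equals $M_i$ times the expected number of one team's pointers that lie in the other team's $H^i\setminus B$. It is therefore at most $2M_iq_{i+1}$. We obtain
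$$D_i^2\le W^{O(1)}\big(q_{i+1}+L^{-1/2}\big).$$
The lists are nested, so $q_i\le2q_{i+1}+2D_i^2$. Iterating these two inequalities gives
$$\sum_{i<k}D_i\le W^{O(k)}\big(q_k+L^{-1/2}\big)^{1/2}. \tag{3}$$

**Step 4: the last level.** As an operator on functions of two bits, $\tilde\kappa_k$ is positive semidefinite and fixes constants. Its other eigenvalues are at most $0.81$. It is therefore dominated by the two-bit noise operator $T_{0.9}$, and so is the link 1. Apply tensorization and hypercontractivity to $\omega\mapsto\Pr[j\in\mathcal L_k\mid\omega]$. Since $2/1.9=1+1/19$,
$$q_k\le\sum_{j\notin B}\Pr[j\in\mathcal L_k]^{1+1/19}\le L^{-2}\cdot4W^3L .$$

The first $C_0$ bits at level $k$ are within total variation $2kC_0/L$ of two runs of $\Pi^0$ under $\kappa_k^B$. Combining this with (3),
$$\mathbb E_{\kappa_0^B}[\phi\phi']\le\mathbb E_{\kappa_k^B}[\phi\phi']+W^{O(k)}L^{-1/4}. \tag{4}$$
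We have $\log W=O(\log(C/\varepsilon)+\log K_0)$. So for large $K_0$, the last term of (4) is at most $\varepsilon$, and $|B|\le L^{40}\le Q$.

Subtract $(\mathbb E\phi)^2$ from both sides of (4). As an operator, $\kappa_{\rm same}$ is the projection onto functions of $u_j$. So the left side becomes the sum in the proposition. All nontrivial eigenvalues of $\kappa_k^B$ are at most $2/3$, so the right side becomes at most $\frac23\mathrm{Var}(\phi)+\varepsilon$. □

### A.2 Proofs of the lemmas

*Proof of Lemma 3.3.* Write $\ell_\pi(x)=\mathbb E_z\,\ell^0(x\oplus z)$, where $z\sim\mathrm{Ber}(\eta)^n$ is the input noise. The flips of transmitted bits ensure $L^{-C}\le\ell^0\le1$.

Tilt the law of $z$ by the density $\ell^0(x\oplus z)/\ell_\pi(x)\le L^C$, and let $p_j$ be the tilted mean of $z_j$. The relative entropy of the tilted law is at most $C\ln L$. Superadditivity relative to a product law and Pinsker's inequality give $2\sum_j(p_j-\eta)^2\le C\ln L$. Finally,
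$$|a_j|\le\Big|\frac{\ell_\pi(x\oplus e_j)}{\ell_\pi(x)}-1\Big|=\Big|p_j\frac{1-\eta}{\eta}+(1-p_j)\frac{\eta}{1-\eta}-1\Big|\le\frac{|p_j-\eta|}{\eta}.$$
Bob's bound is symmetric. □

*Proof of Lemma 3.4.* Condition throughout on reaching $\pi$, so that $x$ and $y$ are independent. Expose $\omega_{S^c}$, and then the coordinates in $V$ in increasing order.

Just before $j$ is exposed, the conditional mean of $\xi_j$ is a product $X_jY_j$. Here $X_j$ is the conditional mean of $(-1)^{x_j}$ given the exposed part of $x$, and $Y_j$ is defined in the same way from $y$. By independence and Jensen's inequality,
$$\mathbb E[X_j^2Y_j^2]=\mathbb E[X_j^2]\,\mathbb E[Y_j^2]\le\bar a_j(\pi)\bar b_j(\pi).$$
A sign with mean $\beta$ has relative entropy at most $\beta^2$ from a uniform sign. By the chain rule and convexity, the relative entropy between the two laws in the lemma is at most $\sum_{j\in V}\bar a_j(\pi)\bar b_j(\pi)$.

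Suppose Alice spoke at $\pi^-$. Then $m_\pi=m_{\pi^-}$, so $\bar b_j(\pi)=\bar b_j(\pi^-)<1/L$ for all $j\in V$. By Lemma 3.3 the sum is at most $M/L$. The same holds if Bob spoke. Pinsker's inequality finishes the proof. □

*Proof of Lemma 3.5.* Put $p=\|\varphi\|_\infty\le1$, and assume $p>0$. Since both kernels are links, $\mathbb E\varphi=0$. Put $\Delta=\sqrt{M/L}$.

**A common construction.** Draw $\omega$ and $\Pi$. Independently, put each $j\notin B$ into a set $S$ with probability $p$. Given a sign vector $\zeta\in\{\pm1\}^S$, draw the $\omega'_j$ independently, with densities
$$1\ \ (j\in B),\qquad \frac{\bar\kappa(\omega_j,\cdot)-p}{1-p}\ \ (j\notin B\cup S),\qquad 1+\frac{\zeta_j\varphi}{p}\ \ (j\in S).$$
Taking $\zeta=\xi_S$ gives $\kappa^B$. Taking $\zeta=\zeta^*$, a vector of fresh uniform signs, gives $\bar\kappa^B$.

Let $Z=(S,\omega_{S^c},\omega'_{S^c})$. Let $\Psi_Z(\zeta)$ be the entrywise square root of the law of $\Pi'$ given $Z$ and $\zeta$. For $j\in S$, define
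$$\iota_j(Z)=\tfrac14\,\mathbb E_{\zeta}\big\|\Psi_Z(\zeta^{j\to+})-\Psi_Z(\zeta^{j\to-})\big\|^2,$$
where $\zeta$ is uniform.

**Hybrids.** Let $\Pi_r$ be the node reached after $r$ bits, and let $H_r=H(\Pi_r)$. Let $\zeta^r$ equal $\zeta^*$ on $S\cap H_r$ and $\xi$ on $S\setminus H_r$. Let $\Lambda_r$ be the law of $(Z,\Pi,\Pi')$ when the construction uses $\zeta^r$, and let $\Lambda_*$ be the law when it uses $\zeta^*$. As $H_0=\emptyset$, it suffices to bound $\mathsf h(\Lambda_0,\Lambda_*)$.

By convexity,
$$\mathsf h^2(\Lambda_{r-1},\Lambda_r)\le\mathbb E\big\|\Psi_Z(\zeta^{r-1})-\Psi_Z(\zeta^r)\big\|^2 .$$
The integrand lies in $[0,2]$ and depends only on $(Z,\Pi_r,\xi_{S\setminus H_{r-1}},\zeta^*)$.

Apply Lemma 3.4 for each value of $S$ and $\Pi_r$. This is legitimate because $S$ is independent of $(\omega,\Pi)$, and $\omega'_{S^c}$ is generated from $\omega_{S^c}$ with independent randomness. At a cost of $2\Delta$, we may thus replace $\xi_{S\setminus H_{r-1}}$ by fresh uniform signs.

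After this replacement, and given $(Z,\Pi_r)$, the vector $\zeta^{r-1}$ is uniform. The vector $\zeta^r$ is obtained from it by resampling the coordinates in $S\cap(H_r\setminus H_{r-1})$. Expanding $\Psi_Z$ in characters gives
$$\mathsf h^2(\Lambda_{r-1},\Lambda_r)\le2\,\mathbb E\!\!\sum_{j\in S\cap(H_r\setminus H_{r-1})}\!\!\iota_j(Z)+2\Delta .$$
Lemma 3.4 at the leaves also gives $\mathrm{TV}(\Lambda_C,\Lambda_*)\le\Delta$. The triangle inequality and Cauchy–Schwarz now yield
$$\mathsf h^2(\Lambda_0,\Lambda_*)\le2(C+1)\,\mathbb E\!\!\sum_{j\in S\cap H(\Pi)}\!\!\iota_j(Z)+2(C+1)^2\Delta. \tag{5}$$

**From influences to scores.** Fix $\omega'_{-j}$, and let $\nu_v$ be the law of $\Pi'$ when $\omega'_j=v\in\{0,1\}^2$. If $v$ and $w$ differ only in Alice's bit, then
$$\mathsf h^2(\nu_v,\nu_w)\le\sum_{\pi}\frac{(\nu_v(\pi)-\nu_w(\pi))^2}{\nu_v(\pi)+\nu_w(\pi)}=\sum_\pi\big(\nu_v(\pi)+\nu_w(\pi)\big)\,a_j(\pi,x')^2 .$$
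The same holds for Bob's bit, with $b_j$. So the squared lengths of the four edges of the square sum to at most $4\,\mathbb E[a_j^2+b_j^2]$, where $\omega'_j$ is uniform. This sum also bounds the squared length of a diagonal, by averaging over the two paths that join its ends.

Under $\Lambda_*$, the vector $\omega'_S$ is uniform given $Z$. Joint convexity therefore gives
$$\iota_j(Z)\le\mathbb E_{\Lambda_*}\big[a_j(\Pi',x')^2+b_j(\Pi',y')^2\mid Z\big].$$
Under $\Lambda_*$, the pair $(\omega'_S,\Pi')$ is also independent of $\Pi$ given $Z$. Substituting in (5) and using $S\cap B=\emptyset$ proves the lemma. □

## B PROOFS FOR THE ANECDOTE PROTOCOL

### B.1 Reduction to the basic model

**Lemma B.1.** *In the basic model, $G=\mathbb E[\phi\mid u]$ satisfies $\mathrm{Inf}(G)=O(C)$ for every $C$-bit protocol.*

*Proof.* By convexity we may fix the public coins. Fix $u$. For each $j$ with $u_j=1$, the pair $\omega_j$ is uniform on $\{01,10,11\}$. Generate it by choosing a uniformly random player $Z_j$, setting her bit to 1, and drawing the other bit from $\mathrm{Ber}(1/3)$. Given $Z$, all bits are independent. Hence the mutual informations satisfy
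$$\sum_{j:u_j=1}\mathrm I(\Pi;\omega_j\mid Z)\le C.$$

Fix $j$ and $Z_{-j}$, and let $\nu_{ab}$ be the law of the transcript when $\omega_j$ is set to $(a,b)$. By $\mathsf h^2\le\mathrm{KL}$ and the triangle inequality, the information term at this value of $Z_{-j}$ is at least a constant times
$$\mathsf h^2(\nu_{10},\nu_{11})+\mathsf h^2(\nu_{01},\nu_{11}).$$
The rectangle property gives $\nu_{00}\nu_{11}=\nu_{01}\nu_{10}$, so $\mathsf h(\nu_{00},\nu_{11})=\mathsf h(\nu_{01},\nu_{10})$. Thus the information term bounds all six squared distances, up to a constant.

Use $\mathrm{TV}\le\mathsf h$ and average over $Z_{-j}$. This gives $\sum_{j:u_j=1}(G(u)-G(u^{j\to0}))^2=O(C)$. Averaging over $u$ proves the lemma. □

In an $\alpha$-regular model, we generate the holders as follows. Each source is independently *active* with probability $4\alpha$, and then $O_j$ is uniform on $\emptyset,\{1\},\{2\},\{1,2\}$. Otherwise $O_j$ is drawn from the remaining part of its law.

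Let $D=(D_1,\dots,D_n)$ record all clues, the active set, and the holders of the inactive sources. Given $D$, Alice and Bob face the basic model on the active sources. The other agents' data are fixed, so Alice can simulate them. Any $C$-bit protocol thus becomes a $C$-bit protocol in the basic model.

For a function $g$ of $u$, let $g_D$ be the induced function in that basic model. Let $\tilde T_\rho$ denote the operator that applies $T_\rho$ there, for each $D$. Put $\gamma=3\alpha/4$ in general, and $\gamma=1$ if the model is already basic.

**Lemma B.2.** *For $0\le\rho\le1$ and every function $g$ of $u$, we have $\|\tilde T_\rho g\|\le\|T_rg\|$, where $r=\sqrt{1-\gamma(1-\rho^2)}$. In particular,*
$$\|\mathbb E[g\mid D]\|\le\|T_{\sqrt{1-\gamma}}\,g\|,\qquad \mathbb E\,\mathrm{Var}(g_D)\ge\gamma\,\mathrm{Var}(g).$$

*Proof.* For a function of one source,
$$\mathbb E\,\mathrm{Var}(g\mid D_j)=4\alpha\cdot\tfrac3{16}\,\mathbb E\big(g(s_j)-g(\bot)\big)^2\ge\gamma\,\mathrm{Var}(g).$$
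Therefore
$$\|\tilde T_\rho g\|^2=\|g\|^2-(1-\rho^2)\,\mathbb E\,\mathrm{Var}(g\mid D_j)\le\|T_rg\|^2 .$$
This inequality between positive semidefinite forms tensorizes. Taking $\rho=0$ gives the two consequences. □

**Lemma B.3.** *There are $c_\alpha,A_\alpha>0$ with the following property. Let $g$ be a question with $\mathrm{Inf}(g)\le J$ and $\max_j\mathrm{Inf}_j(g)\le\tau$. With $\varepsilon$ and $Q$ as in Section 3.1, every $C$-bit protocol satisfies*
$$\mathbb E(\phi-g)^2\ge\tfrac\gamma3\mathrm{Var}(g)-\sqrt\varepsilon-\sqrt{\varepsilon J+A_\alpha Q\sqrt{J\tau^{c_\alpha}}}\,.$$

*Proof.* Set $\mathrm{Inf}_j(g_D)=0$ for inactive $j$. Conditioning lowers expected variance, so $\mathbb E\,\mathrm{Inf}(g_D)\le J$.

Let $\delta_j(u)\in[0,1]$ be the square of the largest difference between two values of $g$ obtained by varying only $u_j$. Every atom of $u_j$ has mass at least $\alpha^2$, so $\mathbb E\delta_j\le2\,\mathrm{Inf}_j(g)/\alpha^2$. Also $\mathrm{Inf}_j(g_D)\le\mathbb E[\delta_j\mid D]$. By Lemma B.2 and hypercontractivity,
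$$\Big(\mathbb E\max_j\mathrm{Inf}_j(g_D)\Big)^2\le\sum_j\big\|T_{\sqrt{1-\gamma}}\,\delta_j\big\|^2\le\sum_j(\mathbb E\delta_j)^{1+c_\alpha}\le A_\alpha^2J\tau^{c_\alpha}.$$
Apply Theorem 3.1 for each $D$ and average, using concavity of the square root and Lemma B.2. □

### B.2 Proof of Theorem 3.7

Put $\delta_0=\gamma\delta/15$ and $J=1/(1-\sigma)$. We choose $\sigma$ and $\tau$ below, and set $d=\lceil J/(\tau\delta_0)\rceil$.

**The rule stops.** The potential $\|T_\sigma f_t\|^2$ lies in $[0,1]$. Requesting source $j$ increases its conditional expectation by
$$(\sigma^{-2}-1)\,\mathrm{Inf}_j(T_\sigma f_t)\ge\tau/J .$$
So the expected number of requests is at most $J/\tau$. By Markov's inequality, with probability at least $1-\delta_0$ the final history $t$ is *good*, meaning that every influence of $g_t=T_\sigma f_t$ is at most $\tau$. In all cases, $\mathrm{Inf}(g_t)\le\max_ee\,\sigma^{2e}\le J$.

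Given $t$, the unrequested sources keep their original law. They are independent of the clues and holders of the requested sources, which we treat as public coins. So $\Pi$ induces a $C$-bit protocol for $f_t$ in an $\alpha$-regular model.

**Choosing $\sigma$.** Let $e_t=|\mathbb E[\phi\,(f_t-g_t)\mid t]|$. We claim that some $J=O_\alpha(I/\delta^3)$ ensures $\mathbb Ee_t\le\delta_0$.

Suppose first that $I=1+\mathrm{Inf}(f)$. A request does not increase the expected total influence. Hence
$$\mathbb Ee_t\le\mathbb E\|f_t-g_t\|\le\sqrt{\mathrm{Inf}(f)/J},$$
and $J=I/\delta_0^2$ suffices.

Suppose instead that $I=C$. Fix $t$, and let $\tilde G=\mathbb E[\phi\mid D,u]$ in the remaining model. For $\rho<1$, write $\tilde G=(\tilde G-\tilde T_\rho\tilde G)+\tilde T_\rho\tilde G$. The operator $\tilde T_\rho$ is self-adjoint, so Lemmas B.1 and B.2 give
$$e_t\le\|\tilde G-\tilde T_\rho\tilde G\|+\|T_r(f_t-T_\sigma f_t)\|\le O\big(\sqrt{(1-\rho)C}\big)+\max_e r^e(1-\sigma^e).$$
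The maximum is at most $(1-\sigma)/(1-r)\le2/(\gamma(1-\rho)J)$. Take $1-\rho$ to be a small constant times $\delta_0^2/C$, and $J=4/(\gamma(1-\rho)\delta_0)$. This proves the claim.

**Choosing $\tau$.** Put $\varepsilon=\delta_0^2/(2J)$, and choose $\tau$ so that $A_\alpha Q\sqrt{J\tau^{c_\alpha}}=\delta_0^2/2$. Since $I\le C$,
$$\log(1/\tau)=O_\alpha\big(\log(C/\delta)\log(I/\delta)\big).$$
This gives the stated bound on $d$.

**The error.** At a good history, Lemma B.3 gives $\mathbb E[(\phi-g_t)^2\mid t]\ge\frac\gamma3\mathrm{Var}(g_t)-2\delta_0$. The functions $f_t$ and $g_t$ have the same mean, and $\mathrm{Var}(g_t)\le\mathrm{Var}(f_t)$. Therefore
$$\begin{aligned}\mathbb E[(\phi-f_t)^2\mid t]&\ge\mathbb E[(\phi-g_t)^2\mid t]+\mathrm{Var}(f_t)-\mathrm{Var}(g_t)-2e_t\\&\ge\tfrac\gamma3\mathrm{Var}(f_t)-2\delta_0-2e_t .\end{aligned}$$
Now average over $t$. The histories that are not good cost at most $\delta_0$, and $R_{\rm anec}=\mathbb E\,\mathrm{Var}(f_t)$. We obtain $R(\Pi)\ge\frac\gamma3R_{\rm anec}-5\delta_0$, that is,
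$$R_{\rm anec}\le\frac3\gamma R(\Pi)+\delta .$$
The factor $3/\gamma$ is $4/\alpha$ in general and 3 in the basic model.

**Clue-determined questions.** Here $f=\mathbb E[F(s)\mid u]$, where $F(s)=\Pr[\theta=1\mid s]$. The component $f_U$ equals $F_U(s)$ when all sources in $U$ are held, and 0 otherwise. So $\|f_U\|^2\le(1-\alpha)^{|U|}\|F_U\|^2$, and $\mathrm{Inf}(f)\le\max_ee(1-\alpha)^e\le1/\alpha$. □

### B.3 Proofs of the corollaries

*Proof of Corollary 3.8.* Theorem 3.7 shows that (1) implies (2). Conversely, $|\Sigma|\le1/\alpha$, so each request can be answered with $O(N\log(1/\alpha))$ bits. □

*Proof of Corollary 3.9.* By symmetry, every influence of $T_\sigma f$ is at most $J/n\le J/d\le\tau$. The rule therefore stops at once, and $R_{\rm anec}=\mathrm{Var}(f)$. □

*Proof of Corollary 3.10.* Apply Theorem 3.7 in the basic model with $\delta/2$, and round the forecast at each leaf. A leaf with mean $p$ errs with probability $\min\{p,1-p\}\le2p(1-p)$. □

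*Proof of Corollary 3.11.* Run the influence rule for each of the two conditional models, obtaining forecasts $F_0$ and $F_1$. By Theorem 3.7, $\mathbb E(f-F_\vartheta)^2\le4R/\alpha+\delta$.

Fix the combined history $t$. Let $(w_0,w_1)$ be the posterior of $\vartheta$, and put
$$\varrho_t=\mathbb E[(f-F_\vartheta)^2\mid t],\qquad \Delta=|F_0-F_1|.$$
Let $p^*$ be the Bayes error of guessing $\vartheta$ from $t$ and $u$. Guessing the state whose forecast is closer to $f(u)$ shows that $\Delta^2p^*\le4\varrho_t$.

For each unrequested source, let $\beta_j\ge\alpha$ be the Bhattacharyya affinity between the two laws of $s_j$, and put $\beta=\prod_j\beta_j$. The affinity of the unrequested pooled evidence is at least $\beta$. Cauchy–Schwarz then gives $w_0w_1\beta^2\le p^*$.

Alice holds each source with probability at least $2\alpha$. So the affinity of her unrequested evidence is at most
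$$\prod_j\big(1-2\alpha(1-\beta_j)\big)\le\beta^{2\alpha^2},$$
where we used $\ln(1/\beta_j)\le(1-\beta_j)/\alpha$. Her Bayes guess $\hat\vartheta$ therefore errs with probability at most $\sqrt{w_0w_1}\,\beta^{2\alpha^2}\le(p^*)^{\alpha^2}$. Since $\Delta\le1$,
$$\mathbb E[(f-F_{\hat\vartheta})^2\mid t]\le2\varrho_t+2\Delta^2(p^*)^{\alpha^2}\le2\varrho_t+2(4\varrho_t)^{\alpha^2}.$$
Averaging over $t$ and applying Jensen's inequality proves the corollary. □
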